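# Exact Fit and Minimax Removal of Impulse Noise by a Convex Cost-Function, for Piecewise Smooth Images with Known Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova proposed to remove impulse noise with a convex cost-function having an $\ell_1$ data-fidelity term, so that regular pixels are kept and only outliers are changed. We construct a cost-function of this type which achieves this on a whole image, including its edges and corners. The $n\times n$ image samples a periodic scene through a known, nonnegative, compactly supported $\mathcal C^2$ point spread function without blind spots. The scene is piecewise $\mathcal C^s$, $s>1$. Its edges have contrast bounded below and lie locally on at most two transversal $\mathcal C^s$ curves. Pixels are corrupted independently, either by arbitrary values with any fixed probability below $1/2$, or by symmetric salt-and-pepper noise with any fixed probability below $1$. With high probability, every minimizer fits all regular pixels exactly and has error $O(n^{1-s}\log^s n)$ at every pixel. No estimator has a maximum error of smaller order over this class. The regularization term is translation invariant and acts on windows of radius $O(\log n)$. We also show that, for square pixels without optical blur, no convex Lipschitz term of this local form can be as accurate.

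**Keywords:** impulse noise removal, outliers, convex regularization, edges, corners, minimax rates, atomic norms, variational methods

## 1. Introduction

We study the restoration of an image $x^*$ on the grid $G=(\mathbb Z/n\mathbb Z)^2$ from data $y$ in which a fixed proportion of the pixels are outliers. The estimate $\hat x$ is a minimizer of

$$\mathcal F_y(x)=\|x-y\|_1+\mathcal Q(x),\qquad \|x\|_1=\sum_{i\in G}|x_i|, \tag{1}$$

where $\mathcal Q$ is convex. Nikolova [19] used the set $\hat h=\{i:\hat x_i=y_i\}$ as an estimate of the set of regular pixels. She proved that, under a strictness condition, $\hat h$ is stable when the data are perturbed. She also computed the response to an isolated outlier in a constant area or at a step. Her discussion of the regularization parameter exposes a conflict: weak regularization misses outliers near edges, and strong regularization alters regular pixels there.

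This leaves two questions. Can a convex $\mathcal Q$ keep *all* the regular pixels of an image with edges and corners, when outliers are dense? Can it at the same time restore the other pixels as accurately as any method? We answer both positively under the three hypotheses below.

The original image comes from a scene $f$ on the torus $(\mathbb R/\mathbb Z)^2$:

$$x^*_i=\int_{\mathbb R^2}\rho(z-i)\,f(z/n)\,dz. \tag{2}$$

*H1.* The point spread function $\rho$ is known, nonnegative and $\mathcal C^2$. It has integral one, vanishes for $|z|\ge R$, and satisfies $\inf_z\sum_{i\in\mathbb Z^2}\rho(z-i)>0$.

A square pixel convolved with a smooth, compactly supported optical blur satisfies H1, however narrow the blur. Edges in $x^*$ are then only a few pixels wide, whatever $n$.

*H2.* The scene belongs to the class $\mathcal C(s,K)$, where $s>1$ and $K\ge10$. This means that on every disc of radius $1/K$ there are functions $u_1,u_2$ and $f_\sigma$, $\sigma\in\{-,+\}^2$, of $\mathcal C^s$ norm$^1$ at most $K$, such that:

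- $|\det(\nabla u_1,\nabla u_2)|\ge1/K$;
- $f=f_\sigma$ where $(\operatorname{sign}u_1,\operatorname{sign}u_2)=\sigma$;
- if $\sigma$ and $\sigma'$ differ in one entry, then either $f_\sigma\equiv f_{\sigma'}$, or $|f_\sigma-f_{\sigma'}|\ge1/K$ on the disc.

The zero sets of $u_1$ and $u_2$ may be empty. The class allows shading, curved edges of varying contrast, corners, T-junctions and crossings.

*H3.* The pixels carry independent random labels $\xi_i\in\{0,+,-,*\}$, and for some $\delta>0$,

$$\Pr(\xi_i=0)-\Pr(\xi_i=*)-|\Pr(\xi_i=+)-\Pr(\xi_i=-)|\ge\delta,\qquad\forall i\in G .$$

The data satisfy $y_i=x_i^*$ if $\xi_i=0$, $y_i\ge x_i^*$ if $\xi_i=+$, and $y_i\le x_i^*$ if $\xi_i=-$. They are otherwise arbitrary, and the labels are not observed.

Arbitrary outliers occurring with probability $p<1/2$ give $\delta=1-2p$. Symmetric salt-and-pepper noise of density $p<1$ gives $\delta=1-p$. Put

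$$\Delta_n=n^{1-s}(\log n)^s .$$

Our main result is Theorem 2. Under H1–H3 it provides a convex $\mathcal Q$ and a constant $C$ such that, with probability at least $1-1/n$ for large $n$, every minimizer of (1) satisfies

$$\|\hat x-x^*\|_\infty\le C\Delta_n,\qquad \{i:|y_i-x_i^*|>C\Delta_n\}\subset\hat h^c\subset\{i:y_i\ne x_i^*\}. \tag{3}$$

Theorem 3 shows that the order $\Delta_n$, including the logarithm, cannot be improved by any estimator.

Earlier guarantees are of a different kind. Total variation with an $L^1$ data term can reproduce clean shapes with smooth boundaries, but it rounds corners [5, 11]. Two-phase methods leave the detection to a median-type filter [4]. Hohage and Werner [15] obtain rates for $L^1$ fitting as the measure of the corrupted set tends to zero. Dense corruption can be corrected for sparse vectors under random incoherent measurements [18], and for a univariate polynomial [16]. The deconvolution result of [1] concerns point sources with well separated outliers. Hillebrand and Müller [14] give a robust non-convex filter which is consistent at corners, also under background noise.

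The closest rates are those of Cohen, Dolbeault, Mula and Somacal [8] and of Cohen, Mula and Somacal [9]. They recover binary shapes with smooth boundaries from cell averages by nonlinear local fitting, to order $n^{-s}$ in $L^1$ in [9]. These rates do not cover a fixed proportion of outliers. To our knowledge, neither the minimax rate under H1–H3 nor a guarantee like (3) for a convex cost-function was known.

Several ingredients of our construction are borrowed. The local patterns extend wedgelets [10] and surflets [7], and they are fitted on overlapping windows, as in [12, 20]. We convexify them by an atomic norm [6] and control errors by a Bregman distance [2]. Atoms near to and far from the true one are treated separately, as in super-resolution [3].

The difficulty is that convexity admits all mixtures of edges, and a mixture might follow the outliers. The main new step, Proposition 1, shows that a mixture can deviate cheaply from the true pattern only in directions spread over many pixels. In these directions the regular pixels outweigh the outliers.

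Section 2 defines $\mathcal Q$, Section 3 analyzes the minimizers, and Section 4 gives lower bounds. All proofs are in the Appendix.

## 2. Construction of the Cost-Function

Fix a degree $k\ge1$, a number $\alpha\in(0,1/4)$ and a large integer $\ell<n/10$. Let $W=\{j\in\mathbb Z^2:|j|\le\ell\}$ and $N=\#W$. The window of $x$ centered at $w\in G$ is $x^w=(x_{w+j})_{j\in W}$. On $\mathbb R^W$ we use

$$\langle u,v\rangle=\frac1N\sum_ju_jv_j,\quad |v|_2^2=\langle v,v\rangle,\quad |v|_1=\frac1N\sum_j|v_j|,\quad |v|_\infty=\max_j|v_j| .$$

A function $g$ on $\mathbb R^2$ is sampled by $(Sg)_j=\int\rho(z-j)g(z/\ell)\,dz$, so that the window corresponds to the unit disc. Polynomials always have degree at most $k$, and $|P|$ is the largest modulus of a coefficient of $P$. Let $\mathcal P$ be the space of all $SP$, and $\Pi$ the orthogonal projection onto $\mathcal P^\perp$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\rho,k,\alpha$, and $\ell$ is large enough in terms of these.

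### *2.1. Local Patterns*

A curve is given by parameters $(\theta,b,\gamma_2,\dots,\gamma_k)$. With $\nu=(-\sin\theta,\cos\theta)$ and $\nu^\perp=(\cos\theta,\sin\theta)$, put

$$\gamma(t)=b+\sum_{l=2}^k\gamma_lt^l,\qquad U(\zeta)=\nu\cdot\zeta-\gamma(\nu^\perp\!\cdot\zeta),\qquad Z(t)=t\nu^\perp+\gamma(t)\nu .$$

The curve is $\{U=0\}$ and is parametrized by $Z$. Its *line* is $\{\nu\cdot\zeta=b\}$.

Let $\omega$ collect the parameters of $J\in\{1,2\}$ curves, indexed by $r$. Given polynomials $P=(P_\sigma)_{\sigma\in\{-,+\}^J}$, let $g$ equal $P_\sigma$ on the region $\{\sigma_rU_r>0\text{ for all }r\}$, and write $S(\omega,P)=Sg$. A *side* is a connected component of what remains of one line in the open unit disc after the other line, if any, is removed. We call $(\omega,P)$ a *pattern* if the following hold.

*P1.* For each curve, $|b|\le1-\alpha$ and $|\gamma_l|\le1/\ell$. If $J=2$, the lines make an angle at least $\alpha$, and they cross at distance at least $\alpha$ from the unit circle.

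*P2.* $|P_\sigma|\le1/\alpha$ for all $\sigma$.

*P3.* Each line has a *visible* side, meaning that the polynomials of the two adjacent regions differ by at least $\alpha$ throughout the unit disc.

The *atoms* are the vectors $\Pi S(\omega,P)/|\Pi S(\omega,P)|_2$, where $(\omega,P)$ is a pattern. They form the dictionary $\mathcal D$.

**Lemma 1.** *Every pattern satisfies $c\le|\Pi S(\omega,P)|_2\le C$. The set $\mathcal D$ is compact and symmetric. Every atom has the form $S(\omega,P)$, where* P1 *holds, and* P2 *and* P3 *hold with $C$ and $c$ in place of $1/\alpha$ and $\alpha$.*

### *2.2. The Regularization Term*

For $m\in\mathbb R^W$ put

$$\|m\|_{\mathcal D}=\min\Big\{\sum_l\lambda_l:\ m=\pi+\sum_l\lambda_la_l,\ \ \pi\in\mathcal P,\ \lambda_l\ge0,\ a_l\in\mathcal D\Big\}.$$

The sums are finite, and the value is $+\infty$ if there is no such representation. Given $\beta>0$ and a threshold $\tau\ge0$, set $\kappa=\delta/8$ and

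$$\varphi(t)=(1-\kappa)|t|+(1+\kappa)\max\{|t|-\tau,0\},$$

$$\mathcal Q(x)=\sum_{w\in G}q(x^w),\qquad q(v)=\min_m\Big\{\beta\|m\|_{\mathcal D}+\frac1N\sum_{j\in W}\varphi(v_j-m_j)\Big\}. \tag{4}$$

These minima are attained.$^2$ The function $q$ is convex, nonnegative and $2$-Lipschitz for $|\cdot|_1$. Hence $\mathcal Q$ is $2$-Lipschitz for $\|\cdot\|_1$, and $\mathcal F_y$ has a minimizer.

The role of $\tau$ is seen on a single pixel. For a scalar $m$, let

$$\Theta_i(m)=\operatorname{median}\{m-\tau,\ y_i,\ m+\tau\},\qquad \Psi(t)=|t|-\kappa\min\{|t|,\tau\}.$$

Both functions are $1$-Lipschitz, and $\Theta_i$ is nondecreasing.

**Lemma 2.** *The function $t\mapsto|t-y_i|+\varphi(t-m)$ takes the value $\Psi(y_i-m)$ at $\Theta_i(m)$. Its slope is at least $\kappa$ to the right of this point, and at most $-\kappa$ to the left.*

## 3. Detection and Restoration of Outliers

### *3.1. Two Inequalities on a Window*

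We first describe the directions which are spread over many pixels. Consider all $\omega$ with $|b|\le1$ and $|\gamma_l|\le1/\ell$ for each curve, and with an angle at least $\alpha/2$ between the lines if $J=2$. Consider all $P$ in which one $P_\sigma$ is a monomial with coefficient one and the others are zero. Let $\mathcal V$ be the set of the vectors

$$S(\omega,P),\qquad\partial S(\omega,P),\qquad\ell^{-1}\partial\partial' S(\omega,P),$$

where $\partial$ and $\partial'$ are partial derivatives in entries of $\omega$. Define

$$|d|_{\mathcal V}=\inf\Big\{\sum_l|\lambda_l|:\ d=\sum_l\lambda_lv_l,\ v_l\in\mathcal V\Big\}.$$

**Lemma 3.** *The set $\mathcal V$ is well defined and compact. For all $d$,*

$$|d|_1\le C|d|_{\mathcal V},\qquad |d|_\infty\le C\ell\,|d|_{\mathcal V}. \tag{5}$$

*There is $\mathcal V_0\subset\mathcal V$ with at most $\ell^C$ elements, such that every point of $\mathcal V$ is within $1/\ell$ of $\mathcal V_0$ for $|\cdot|_1$.*

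For comparison, a spike at one pixel has $|d|_\infty/|d|_1=N$, which is of order $\ell^2$.

**Proposition 1.** *There is $C_1\ge1$, depending only on $\rho,k,\alpha$, such that $|a|_\infty\le C_1$ for all $a\in\mathcal D$, and the following holds. If $a,a_l\in\mathcal D$, $\lambda,\lambda_l\ge0$, $\pi\in\mathcal P$ and $d=\pi+\sum_l\lambda_la_l-\lambda a$, then*

$$|d|_{\mathcal V}\le C_1\Big(|d|_1+\sum_l\lambda_l\big(1-\langle a,a_l\rangle\big)\Big). \tag{6}$$

The proof shows that $\mathcal D$ departs only quadratically from its tangent spaces, as a set of positive reach does [13]. It is essential that this departure is measured by $|\cdot|_{\mathcal V}$, with a constant independent of $\ell$.

Next put $\psi_0(t)=|t|$, $\psi_+(t)=-t$, $\psi_-(t)=t$ and $\psi_*(t)=-|t|$. By H3,

$$|x_i^*+t-y_i|-|x^*_i-y_i|\ge\psi_{\xi_i}(t),\qquad \mathbb E\,\psi_{\xi_i}(t)\ge\delta|t| . \tag{7}$$

**Lemma 4.** *For every $\eta>0$ there is $C_0=C_0(\rho,k,\alpha,\eta)$ such that, if $\ell\ge C_0\log n$, then with probability at least $1-1/n$,*

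$$\frac1N\sum_{j\in W}\psi_{\xi_{w+j}}(d_j)\ge\delta|d|_1-\eta|d|_{\mathcal V},\qquad\forall w\in G,\ \forall d\in\mathbb R^W. \tag{8}$$

For a given $\alpha$, the parameters of (4) are now fixed as

$$\beta=\frac{\delta}{4C_1},\qquad\eta=\frac{\beta}{2C_1},\qquad\ell=\lceil C_0\log n\rceil. \tag{9}$$

### *3.2. Properties of the Minimizers*

We compare $\hat x$ with the image $x^\circ$ given by $x_i^\circ=\Theta_i(x_i^*)$. This image keeps the regular pixels and clips every outlier to within $\tau$ of its true value.

Call $G_0\subset G$ *ample* if, for every pixel $i$, at most $\kappa N/32$ of the $N$ windows containing $i$ have their center outside $G_0$. The first theorem concerns an arbitrary image $x^*\in\mathbb R^G$.

**Theorem 1.** *Assume* H1, H3 *and* (9), *and suppose that* (8) *holds. Let $G_0$ be ample. For each $w\in G_0$ choose any decomposition*

$$(x^*)^w=\pi_w+\lambda_wa_w+\mu_w,\qquad\pi_w\in\mathcal P,\ \lambda_w\ge0,\ a_w\in\mathcal D. \tag{10}$$

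*Then, for every $\tau\ge0$, every minimizer $\hat x$ of $\mathcal F_y$ satisfies*

$$\|\hat x-x^\circ\|_1\le\frac{64}{\delta}\sum_{w\in G_0}|\mu_w|_1, \tag{11}$$

$$\Theta_i(x_i^*-t_i)\le\hat x_i\le\Theta_i(x_i^*+t_i),\qquad\forall i\in G, \tag{12}$$

*where, for a constant $C$ depending only on $\rho,k,\alpha,\delta$,*

$$t_i=\frac CN\sum_{w\in G_0}e^{-\kappa|w-i|/(24\ell)}\big(\ell|\mu_w|_1+|\mu_w|_\infty\big).$$

Nothing is required of the windows outside $G_0$. This lets us discard those where an edge or a corner grazes the rim.

**Lemma 5.** *Assume* H1 *and* H2 *with $s\le k+1$, and let $x^*$ be given by* (2). *Let $\alpha$ be small enough in terms of $K$ and $\delta$, and let $\ell$ be as in* (9). *For large $n$ there are an ample set $G_0$ and decompositions* (10) *with*

$$\lambda_w\le C,\qquad \ell|\mu_w|_1+|\mu_w|_\infty\le C\Delta_n,\qquad\sum_{w\in G_0}|\mu_w|_1\le Cn\Delta_n .$$

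*Here $C$ and the lower bound on $n$ depend only on $\rho,k,\alpha,\delta,K,s$.*

**Theorem 2.** *Assume* H1 *and* H3, *and fix $k\ge1$ and $K\ge10$. Choose $\alpha$ as in Lemma* 5 *and $\beta,\ell$ by* (9). *For every $s\in(1,k+1]$ there are $C_2$ and $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-1/n$. For all $f\in\mathcal C(s,K)$, all data allowed by the labels, all $\tau\ge0$ and all minimizers $\hat x$ of $\mathcal F_y$:*

(a) *$\|\hat x-x^\circ\|_\infty\le C_2\Delta_n$ and $\|\hat x-x^\circ\|_1\le C_2\,n\Delta_n$;*

(b) *if $\tau\ge C_2\Delta_n$, then $\hat x_i=y_i$ at every pixel where $y_i=x_i^*$.*

*In particular, $\tau=C_2\Delta_n$ gives* (3) *with $C=2C_2$. The choice $\tau=0$ gives*

$$\|\hat x-x^*\|_\infty\le C_2\Delta_n,\qquad \frac1{n^2}\|\hat x-x^*\|_1\le C_2\Big(\frac{\log n}{n}\Big)^s. \tag{13}$$

### *3.3. Interpretation of the Results*

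*Example 1.* Take a scene in $\mathcal C(2,K)$ made of shaded polygons and discs which occlude one another. Let each pixel be an arbitrary outlier with probability $0.49$. With $\tau=C_2\Delta_n$, no regular pixel is changed, not even at the tip of a corner, and every outlier is restored to within $O(\log^2n/n)$. With $\tau=0$, the errors of all $n^2$ pixels add up to $O(\log^2n)$.

*Detection of outliers.* Example 2 in [19] shows that an isolated outlier on a constant background is clipped at a fixed level. Theorem 2 gives the same description, up to $O(\Delta_n)$, for dense outliers on any scene of the class. By (3) there is no false detection, and only outliers of size $O(\Delta_n)$ can be missed.

*Choice of $\tau$.* A positive $\tau$ secures the exact fit, at the price of a bias of about $\tau$ on the outliers. This is why the mean error in (13) is stated for $\tau=0$. In that case the cost-function does not depend on $s\in(1,k+1]$.

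*Noise level.* The bound $1/2$ for arbitrary outliers cannot be raised. At probability $1/2$, the constant scenes $0$ and $1$ can produce data with the same law.

*Images outside the model.* Suppose that any vector $z$ is added to (2) before the corruption, to represent texture, quantization or an error in $\rho$. Then the bound (11) grows by at most $64\|z\|_1/\delta$. By (12), the influence of a local failure of the model decays exponentially at the scale $\ell$.

*Minimization.* The proof of Theorem 1 is unchanged if $\mathcal D$ is replaced by a nonempty finite symmetric subset. Atoms depend on a bounded number of parameters, with local Lipschitz constant $C\ell$. Hence $n^{O(1)}$ atoms approximate all the others to within $\Delta_n/n$ in $|\cdot|_\infty$, which preserves Lemma 5 and Theorem 2. Minimizing (1) is then a linear program of polynomial size. We have not optimized the constants, and we make no claim about practical running time.

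## 4. Lower Bounds

In this section scenes take values in $\{0,1\}$. Independently, each pixel is replaced by $0$ with probability $p/2$ and by $1$ with probability $p/2$, where $p\in(0,1)$ is fixed.

### *4.1. Arbitrary Estimators*

**Theorem 3.** *Assume* H1, *and let $s>1$ and $K\ge10$. There is $c=c(\rho,s,p)>0$ such that every sequence of estimators $\tilde x$, even if told which pixels were replaced, satisfies*

$$\sup_{f\in\mathcal C(s,K)}\Pr\big(\|\tilde x-x^*\|_\infty\ge c\Delta_n\big)\to1,\qquad \sup_{f\in\mathcal C(s,K)}\Pr\big(n^{-2}\|\tilde x-x^*\|_1\ge cn^{-s}\big)\to1 .$$

So the maximum error in Theorem 2 has the optimal order, and the mean error in (13) is optimal up to the factor $(\log n)^s$. In particular, a two-phase method with a perfect detector cannot improve the order of the maximum error.

### *4.2. Square Pixels without Blur*

**Proposition 2.** *Let $\rho$ be the indicator of the unit square, and let $1\le\ell\le n/200$. Let $q:\mathbb R^W\to\mathbb R$ be any convex function such that $\mathcal Q(x)=\sum_wq(x^w)$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$. If $K$ is large enough in terms of $s$, there is $f\in\mathcal C(s,K)$ for which, with probability at least $1-e^{-cn/\ell}$, every minimizer of* (1) *satisfies*

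$$\|\hat x-x^*\|_1\ge\frac{c\,n}{(1+\Lambda)\,\ell^2},$$

*where $c>0$ depends only on $p$.*

For bounded $\Lambda$ and $\ell=O(\log n)$, the total error is thus at least of order $n/\log^2n$. Under H1 it is $O(n^{2-s}\log^sn)$ by (13). So the smoothness in H1 cannot simply be dropped. Without blur, the average of two nearby edges can differ from a third edge on just four pixels of a window, and a local convex term cannot penalize that difference.

## Appendix

For a disc $B$, we write $tB$ for the concentric disc whose radius is multiplied by $t$. The *pixels of $B$* are the $j\in W$ with $j/\ell\in B$. The vector $Sg$ depends only on the values of $g$ for $|\zeta|\le1+R/\ell$. We use three elementary facts.

(F1) If $B$ is a disc of fixed radius inside the unit disc, then $N^{-1}\sum_{j/\ell\in B}|(SP)_j|\ge c|P|$ for every polynomial $P$, where $c$ depends on the radius. Indeed $(SP)_j=P(j/\ell)+O(|P|/\ell)$, so we have a Riemann sum for a norm on the polynomials.

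(F2) Under P1, call $\sigma$ *active* if the region it defines for the lines meets the open unit disc. There is $\varepsilon=\varepsilon(\alpha)>0$ with three properties:

- each active region contains a disc $B_\sigma$ of radius $\varepsilon$ lying in the unit disc;
- each side contains the center of a disc of radius $\varepsilon$ which lies in the unit disc and misses the other line;
- if $\sigma$ is inactive, then $\min_r\sigma_r(\nu_r\cdot\zeta-b_r)\le-\varepsilon$ for $|\zeta|\le1+\varepsilon$.

For a single configuration of lines this is clear. An inactive region occurs only when the lines cross outside the disc, and its closure then misses the closed disc. Uniformity follows by compactness, since P1 excludes tangency and crossing on the circle. The functions $U_r$ differ from their affine parts by $O(1/\ell)$ on bounded sets. So, for $\omega$ and for all sufficiently small perturbations of it, $\frac34B_\sigma$ lies in the curved region $\sigma$, and inactive regions do not contribute to $S(\omega,P)$.

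(F3) For one curve and a direction $h=(h_\theta,h_b,h_2,\dots,h_k)$ in its parameters,

$$-(\partial_hU)(Z(t))=h_b+h_\theta\big(t+\gamma(t)\gamma'(t)\big)+\sum_{l\ge2}h_lt^l .$$

Since $\gamma\gamma'=O(1/\ell)$, the maximum modulus of this function on any subinterval of $[-1,1]$ of fixed length is at least $c|h|$. Moreover $|\nabla\partial_hU|\le C|h|$ on bounded sets.

**Proof of Lemma 1:** Write $\Pi S(\omega,P)=S(\omega,P)-SP_0$ for a polynomial $P_0$. Both $|\Pi S(\omega,P)|_2$ and $|SP_0|_2$ are at most $|S(\omega,P)|_2\le C$, so $|P_0|\le C$ by (F1). Let $\sigma,\sigma'$ be adjacent to a visible side. Applying (F1) on $\frac12B_\sigma$ and $\frac12B_{\sigma'}$ gives

$$c\le|P_\sigma-P_0|+|P_{\sigma'}-P_0|\le C|\Pi S(\omega,P)|_2 .$$

The atom is obtained with the polynomials $(P_\sigma-P_0)/|\Pi S(\omega,P)|_2$, which proves the last assertion. The patterns form a compact set (with $\theta$ taken modulo $2\pi$) that is invariant under $P\mapsto-P$, and atoms depend continuously on them.

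**Proof of Lemma 2:** The slopes of $\varphi$ have modulus $1-\kappa$ on $(-\tau,\tau)$ and $2$ outside. Let $t>\Theta_i(m)$. Then either $t>m+\tau$, and the slope is at least $-1+2$; or $t>y_i$ and $t>m-\tau$, and the slope is at least $1-(1-\kappa)$. The case $t<\Theta_i(m)$ is symmetric. The value at $\Theta_i(m)$ is $(1-\kappa)|y_i-m|$ if $|y_i-m|\le\tau$, and $|y_i-m|-\kappa\tau$ otherwise.

**Proof of Lemma 3:** Let $v=S(\omega,P)$, where only the monomial $P_\sigma$ is nonzero. Clearly $|v|_\infty\le C$. Since $\nu_r\cdot\nabla U_r=1$, the derivative in a parameter of curve $r$ is

$$\partial v_j=\sigma_r\ell^2\int_{I_r}\rho(\ell Z_r(t)-j)\,P_\sigma(Z_r(t))\,(\partial U_r)(Z_r(t))\,dt. \tag{14}$$

Here $I_r=[-2,2]$ if $J=1$. If $J=2$, then $I_r$ is the part of this interval where $\sigma_{r'}U_{r'}(Z_r(t))>0$, with $r'\ne r$. The derivative of $t\mapsto U_{r'}(Z_r(t))$ is $\nu_{r'}\cdot\nu_r^\perp+O(1/\ell)$, which is bounded away from zero. So $I_r$ is an interval whose moving endpoint is a smooth function of $\omega$ with bounded derivatives.

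The integrand vanishes near $t=\pm2$ and is supported in an interval of length $2R/\ell$. Its derivatives of order $l\le2$ in $(t,\omega)$ are $O(\ell^l)$. Differentiating (14), endpoint terms included, shows that the derivatives of $v_j$ of order $l=1,2,3$ are $O(\ell^l)$. They vanish except at the $O(\ell)$ pixels within distance $R$ of the curves dilated by $\ell$.

Thus every element of $\mathcal V$ has $|\cdot|_1\le C$ and $|\cdot|_\infty\le C\ell$, which gives (5). Its first derivatives in $\omega$ have $|\cdot|_1\le C\ell$. The parameter sets are finite unions of compact convex sets of dimension at most $2k+2$, so a net of mesh $c/\ell^2$ in them yields $\mathcal V_0$.

**Proof of Proposition 1:** Write $a=S(\omega,P)$ as in Lemma 1. Then $|a|_\infty\le C$ and $|a|_{\mathcal V}\le C$. Let $T$ be the linear space of all vectors

$$S(\omega,\tilde P)+\partial_hS(\omega,P),$$

where $\tilde P$ and $h=(h_r)_r$ are arbitrary, $h_r$ being the direction for curve $r$. This space contains $\mathcal P$ and $a$. We shall prove that

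$$|v|_{\mathcal V}\le C|v|_1,\qquad\forall v\in T, \tag{15}$$

$$\min_{v\in T}|a'-v|_{\mathcal V}\le C|a'-a|_2^2,\qquad\forall a'\in\mathcal D. \tag{16}$$

These imply (6). Indeed, $|a_l-a|_2^2=2(1-\langle a,a_l\rangle)$. By (16), $d=v+d'$ with $v\in T$ and $|d'|_{\mathcal V}\le C\sum_l\lambda_l(1-\langle a,a_l\rangle)$. By (15) and (5), $|v|_{\mathcal V}\le C(|d|_1+|d'|_{\mathcal V})$.

For each curve $r$ of $\omega$, let $B_r$ be the disc given by (F2) on a visible side.

*Proof of* (15). Let $v=S(\omega,\tilde P)+\partial_hS(\omega,P)$. We may take $\tilde P_\sigma=0$ for inactive $\sigma$. For active $\sigma$ we have $v=S\tilde P_\sigma$ on the pixels of $\frac12B_\sigma$. By (F1), $|\tilde P|:=\max_\sigma|\tilde P_\sigma|\le C|v|_1$. Hence also $|\partial_hS(\omega,P)|_1\le C|v|_1$.

By (F3), there is a disc $B'\subset\frac12B_r$ of radius $c$, centered on curve $r$, on which $\partial_{h_r}U_r$ has constant sign and modulus at least $c|h_r|$. At the pixels of $\frac12B'$ only curve $r$ contributes to $\partial_hS(\omega,P)$. Its contribution has the form (14), with $\sigma_rP_\sigma$ replaced by the jump across the visible side. This jump has constant sign and modulus at least $c$.

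Sum over these pixels. By H1, $\sum_j\rho(\ell Z_r(t)-j)\ge c$ whenever $Z_r(t)\in\frac14B'$, so the sum has modulus at least $c\ell^2|h_r|$. Thus $|h_r|\le C|v|_1$ for each $r$. Since $|v|_{\mathcal V}\le C(|\tilde P|+|h|)$, we obtain (15).

*Proof of* (16). Write $a'=S(\omega',P')$ as in Lemma 1, and put $D=|a'-a|_2$. Let $c_1<\alpha/4$ be a constant small enough for Step 2 below. Call two lines *close* if $|\theta-\theta'|+|b-b'|\le c_1$ for some choice of their parameters and orientations.

*Step 1: matching the curves.* Suppose that line $r$ of $\omega$ is close to no line of $\omega'$. Along line $r$, the signed distance to a line $(\theta',b')$ is

$$t\sin(\theta-\theta')+b\cos(\theta-\theta')-b'.$$

One of the two coefficients of this affine function of $t$ has modulus at least $c\,c_1$. So the set of $t\in[-1,1]$ where its modulus is below $\varepsilon'$ has length at most $C\varepsilon'/c_1$.

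Taking $\varepsilon'$ small, we find a disc in $\frac12B_r$, centered on line $r$ and of radius depending only on $c_1$ and $\alpha$, which lies in a single region of $\omega'$. Apply (F1) to $a'-a$ on two smaller discs inside it, one on each side of curve $r$. On both discs $a'$ comes from the same polynomial, whereas $a$ has a jump of size at least $c$. Hence $D\ge c_2$, for a constant $c_2>0$. The same holds with $\omega$ and $\omega'$ exchanged.

If $D\ge c_2$, then (16) holds with $v=0$. Otherwise every line of either pattern is close to a line of the other. As $c_1<\alpha/4$, this correspondence is a bijection. The substitution $(\theta,b,\gamma_l)\mapsto(\theta+\pi,-b,(-1)^{l+1}\gamma_l)$ only changes $U$ into $-U$. So, after reorienting and relabeling, $h=\omega'-\omega$ satisfies $|h|\le3c_1$. The segment $[\omega,\omega']$ lies in the parameter set defining $\mathcal V$.

*Step 2: comparing the parameters.* By (F2) we may take $P'_\sigma=P_\sigma$ when $\sigma$ is inactive for $\omega$. Put $\tilde P=P'-P$. Applying (F1) on the discs $\frac12B_\sigma$ gives $|\tilde P|\le CD$. Hence

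$$u=S(\omega',P)-S(\omega,P)=a'-a-S(\omega',\tilde P)$$

satisfies $|u|_2\le CD$.

Fix $r$. On the unit disc, $U'_r-U_r=\partial_{h_r}U_r+O(|h_r|^2)$. Take $B'$ as in the proof of (15). Since $c_1$ is small, $U_r'-U_r$ has constant sign on $B'$, and its modulus there lies between $c|h_r|$ and $C|h_r|$.

In $B'$, the functions sampled by $S(\omega',P)$ and $S(\omega,P)$ differ only between the two versions of curve $r$. There the difference has constant sign and modulus at least $c$. The part of this set lying in $\frac14B'$ has area at least $c|h_r|$. By H1, the sum of $|u_j|$ over the pixels of $\frac12B'$ is at least $c\ell^2|h_r|$. At most $C\ell(1+\ell|h_r|)$ terms of this sum are nonzero. The Cauchy–Schwarz inequality gives

$$|u|_2^2\ge c\,\frac{\ell|h_r|^2}{1+\ell|h_r|}.$$

Taking the $r$ with the largest $|h_r|$, we conclude that

$$|\tilde P|^2+\min\{\ell|h|^2,|h|\}\le CD^2. \tag{17}$$

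*Step 3: the remainder.* The vector $v=a+S(\omega,\tilde P)+\partial_hS(\omega,P)$ belongs to $T$, and

$$a'-v=\big[S(\omega',\tilde P)-S(\omega,\tilde P)\big]+\big[S(\omega',P)-S(\omega,P)-\partial_hS(\omega,P)\big].$$

Integrate first derivatives along $[\omega,\omega']$. This bounds $|\cdot|_{\mathcal V}$ of the first bracket by $C|h||\tilde P|$, and that of the second by $C|h|$. Taylor's formula with integral remainder also bounds the second by $C\ell|h|^2$. Since $|h|^2\le\min\{\ell|h|^2,|h|\}$, inequality (17) gives (16).

**Proof of Lemma 4:** We use symmetrization followed by the contraction principle [17, Lemma 6.3 and Theorem 4.12], in the following form. Let $\phi_j$ be independent random $1$-Lipschitz functions with $\phi_j(0)=0$, let $\mathcal K$ be a bounded set of vectors, and let $\sigma_j$ be independent uniform signs. Then $Y=\sup_{d\in\mathcal K}|\sum_j(\phi_j(d_j)-\mathbb E\phi_j(d_j))|$ satisfies

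$$\mathbb E\,e^{tY}\le\mathbb E\exp\Big(4t\sup_{d\in\mathcal K}\Big|\sum_j\sigma_jd_j\Big|\Big),\qquad\forall t>0 .$$

Fix $w$, take $\phi_j=\psi_{\xi_{w+j}}$, and let $\mathcal K$ be the convex hull of $\pm\mathcal V_0$. The supremum on the right is attained on $\mathcal V_0$. For $v\in\mathcal V_0$ we have $\sum_jv_j^2\le N|v|_1|v|_\infty\le C\ell^3$. Hence $\mathbb Ee^{tY}\le2\ell^Ce^{Ct^2\ell^3}$, and optimizing over $t$ gives

$$\Pr(Y>\eta N/2)\le2\ell^Ce^{-c\eta^2\ell}.$$

This is at most $n^{-3}$ if $C_0$ is large. So, with probability at least $1-1/n$, we have $Y\le\eta N/2$ in all $n^2$ windows.

Every $d$ with $|d|_{\mathcal V}\le1$ is within $1/\ell$ of $\mathcal K$ for $|\cdot|_1$. Passing to a nearest point changes the centered average by at most $2/\ell\le\eta/2$. Now (8) follows from (7) and positive homogeneity.

**Proof of Theorem 1:** Put $E_w(x)=|x^w-y^w|_1+q(x^w)$. Then $\mathcal F_y=\sum_wE_w$, and each $E_w$ is convex and $3$-Lipschitz in $x^w$ for $|\cdot|_1$. Let $e=\hat x-x^\circ$, and let $m_w$ attain the minimum defining $q(\hat x^w)$. For $w\in G_0$ put $d_w=m_w-\pi_w-\lambda_wa_w$.

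*Step 1: one window.* Fix $w\in G_0$ and drop it from the notation. An overline denotes the average over the window. Using $\pi+\lambda a$ as a candidate in (4), Lemma 2 gives

$$E(x^\circ)\le\beta\lambda+\overline{\Psi(y-x^*)}+2|\mu|_1 .$$

Take an optimal representation $m=\pi'+\sum_l\lambda_la_l$, and put $\Xi=\sum_l\lambda_l(1-\langle a,a_l\rangle)$. Since $a$ is a unit vector orthogonal to $\mathcal P$,

$$\|m\|_{\mathcal D}-\lambda=\Xi+\langle a,d\rangle\ge\Xi-C_1|d|_1 .$$

By Lemma 2 again,

$$E(\hat x)\ge\beta\|m\|_{\mathcal D}+\overline{\Psi(y-m)}+\kappa|\hat x-\Theta(m)|_1 .$$

We have $m=x^*+d-\mu$. Hence $|\hat x-\Theta(m)|_1\ge|e|_1-|d|_1-|\mu|_1$. By (7), (8) and the definition of $\Psi$,

$$\overline{\Psi(y-m)}-\overline{\Psi(y-x^*)}\ge(\delta-\kappa)|d|_1-\eta|d|_{\mathcal V}-|\mu|_1 .$$

Combining these inequalities,

$$E(\hat x)-E(x^\circ)\ge\beta\,\Xi+(\delta-2\kappa-\beta C_1)|d|_1-\eta|d|_{\mathcal V}+\kappa|e|_1-4|\mu|_1 .$$

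By (9), the coefficient of $|d|_1$ is $\delta/2\ge\beta$. By Proposition 1, $\beta(\Xi+|d|_1)\ge2\eta|d|_{\mathcal V}$. Therefore

$$E_w(\hat x)-E_w(x^\circ)\ge\eta|d_w|_{\mathcal V}+\kappa|e^w|_1-4|\mu_w|_1,\qquad\forall w\in G_0. \tag{18}$$

For $w\notin G_0$ we only use that the left side is at least $-3|e^w|_1$.

*Step 2: summing with weights.* Let either $\chi\equiv1$, or $\chi_w=e^{-\kappa|w-i|/(24\ell)}$ for a fixed pixel $i$. In both cases $0<\chi\le1$ and $|\chi_{w+j}-\chi_w|\le\kappa\chi_w/12$ for $j\in W$. The Lipschitz bound and convexity give

$$E_w(\hat x-\chi e)\le E_w(\hat x-\chi_we)+\frac\kappa4\chi_w|e^w|_1\le E_w(\hat x)-\chi_w\big(E_w(\hat x)-E_w(x^\circ)\big)+\frac\kappa4\chi_w|e^w|_1 .$$

Put $A=\sum_{w\in G}\chi_w|e^w|_1$. Since $\hat x$ is a minimizer,

$$\sum_w\chi_w\big(E_w(\hat x)-E_w(x^\circ)\big)\le\kappa A/4 .$$

The weights of the windows containing a given pixel differ by a factor at most $2$. As $G_0$ is ample, the windows outside $G_0$ contribute at most $\kappa A/16$ to $A$. Using (18) and $3+\kappa\le4$, we find

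$$\frac\kappa2A+\eta\sum_{w\in G_0}\chi_w|d_w|_{\mathcal V}\le4\sum_{w\in G_0}\chi_w|\mu_w|_1. \tag{19}$$

For $\chi\equiv1$ we have $A=\|e\|_1$, which proves (11).

*Step 3: one pixel.* Fix $i$ and use the exponential weights. For a window $w$ containing $i$, let $m_w[i]$ be the entry of $m_w$ at that pixel. If $w\in G_0$, then (5) gives $|m_w[i]-x_i^*|\le C\ell|d_w|_{\mathcal V}+|\mu_w|_\infty$. These windows have $\chi_w\ge1/2$. So (19) yields, when the constant in $t_i$ is large enough,

$$\frac1N\sum_{w\in G_0,\ |w-i|\le\ell}|m_w[i]-x_i^*|\le\frac{\kappa}{32}\,t_i .$$

By Markov's inequality and ampleness, all but at most $\kappa N/16$ of the windows containing $i$ satisfy $|m_w[i]-x_i^*|\le t_i$.

The pair $(\hat x,(m_w)_w)$ minimizes the cost jointly. Hence $\hat x_i$ minimizes

$$t\mapsto\frac1N\sum_{|w-i|\le\ell}\big(|t-y_i|+\varphi(t-m_w[i])\big).$$

Let $t>\Theta_i(x_i^*+t_i)$. By Lemma 2 and the monotonicity of $\Theta_i$, each term with $|m_w[i]-x_i^*|\le t_i$ has slope at least $\kappa$ at $t$. The other terms have slope at least $-3$. The average slope is at least $\kappa(1-\kappa/16)-3\kappa/16>0$. This proves the upper bound in (12), and the lower bound is symmetric.

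**Proof of Lemma 5:** Fix $O(K^2)$ discs $B$ of radius $1/K$ such that the discs $\frac12B$ cover the torus. Assign each $w$ to one of them with $w/n\in\frac12B$, and use the functions given by H2 on $B$. By H2, the gradients of $u_1,u_2$ and the angle between them are bounded below in terms of $K$. Let $\Gamma_r$ be the zero set of $u_r(\cdot/n)$.

Suppose that $\Gamma_r$ passes within $2\ell$ of $w$. Let $\nu$ be the direction of $\nabla u_r$ at a point of $\Gamma_r$ nearest to $w$, and use the coordinate $\zeta=(z-w)/\ell$. By the implicit function theorem, for $|\zeta|\le3$ the sign of $u_r$ is that of $\nu\cdot\zeta-\tilde\gamma(\nu^\perp\!\cdot\zeta)$, where $\tilde\gamma'(0)=0$. The Taylor polynomial $\gamma$ of $\tilde\gamma$ at $0$, of degree $\lceil s\rceil-1\le k$, satisfies

$$|b|=\operatorname{dist}(w,\Gamma_r)/\ell,\qquad|\gamma_l|\le C(\ell/n)^{l-1}\le1/\ell,\qquad\sup_{[-3,3]}|\tilde\gamma-\gamma|\le C(\ell/n)^{s-1}.$$

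Exclude $w$ from $G_0$ if one of these curves has $\big||b|-1\big|<\alpha$, or if there are two and their lines cross at distance less than $\alpha$ from the unit circle.

*The set $G_0$ is ample.* Fix a pixel $i$ and one disc $B$. Since $\ell(\ell/n)^{\min\{s-1,1\}}\to0$, within distance $10\ell$ of $i$ each $\Gamma_r$ and its tangent lines there lie within $o(1)$ of one fixed line. By transversality, a crossing of such tangent lines within $3\ell$ of $i$ is within $o(1)$ of a fixed point. So the excluded centers assigned to $B$ and within $\ell$ of $i$ lie within $\alpha\ell+1$ of one of four lines, or of one circle of radius $\ell$. Summing over $B$, their number is $O(K^2(\alpha\ell+2)\ell)$, with an absolute constant. This is at most $\kappa N/32$ for $\alpha$ small and $n$ large.

*The decomposition.* Let $w\in G_0$. Keep the curves with $|b|\le1-\alpha$. For any other curve, $u_r$ has constant sign on $|\zeta|<1+\alpha$. Replace each $f_\sigma$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at $w/n$, written in the variable $\zeta$. Delete a kept curve if the functions $f_\sigma$ are identical across each of its sides. By (F2), this does not change the resulting piecewise polynomial $g$ on $|\zeta|\le1+R/\ell$.

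By H2, each remaining curve has a side with jump at least $1/K-o(1)$. So, for $\alpha$ small in terms of $K$, the function $g$ is a polynomial or comes from a pattern. In both cases $Sg=\pi_w+\lambda_wa_w$ with $0\le\lambda_w\le C$.

*The error.* Measure lengths in pixels. The scene and $g$ differ by $O((\ell/n)^s)=O(\Delta_n/n)$, except on at most two strips of width $O(\Delta_n)$ along the curves, where they differ by $O(1)$. The strips affect $O(\ell)$ pixels, each by $O(\Delta_n)$. Hence $|\mu_w|_\infty\le C\Delta_n$ and $|\mu_w|_1\le C\Delta_n/\ell$.

If no curve passes within $2\ell$ of $w$, then $|\mu_w|_1\le C\Delta_n/n$. The remaining centers number $O(n\ell)$, since the curves have bounded length in each $\frac34B$. Summation gives the last bound.

**Proof of Theorem 2:** The event (8) depends only on the labels, and has probability at least $1-1/n$. On this event apply Theorem 1 with the decompositions of Lemma 5. The exponential weights add up to $O(N)$, so $t_i\le C_2\Delta_n$ for all $i$. Since $\Theta_i$ is $1$-Lipschitz, (11) and (12) give (a).

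If $y_i=x_i^*$ and $\tau\ge t_i$, both bounds in (12) equal $y_i$, which gives (b). Finally, (3) and (13) follow from $\|x^\circ-x^*\|_\infty\le\tau$.

**Proof of Theorem 3:** Fix a nonzero smooth function $\phi\ge0$ supported in $(0,1)$, with small $\mathcal C^s$ norm. For $1\le L\le\log n$ and bits $\sigma_l\in\{0,1\}$, $0\le l<\lfloor n/(L+4R)\rfloor$, let the scene be, in pixel coordinates, the indicator of

$$0<z_2<\frac n2+n^{1-s}L^s\sum_l\sigma_l\,\phi\Big(\frac{z_1-l(L+4R)}{L}\Big).$$

A disc of radius $1/K$ in the torus meets at most one of the two boundaries. Take for $u_1$ the signed vertical distance to the nearer boundary, and for $u_2$ a shifted horizontal coordinate without zeros. This shows that the scene is in $\mathcal C(s,K)$.

The bit $\sigma_l$ affects only a set $I_l$ of at most $CL$ pixels, and these sets are disjoint. Switching it on adds to $x^*$ a vector $v_l\ge0$. By H1, $\|v_l\|_1\ge cn^{1-s}L^{s+1}$, and hence $\|v_l\|_\infty\ge cn^{1-s}L^s$.

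Draw the bits independently and uniformly. Call $l$ *hidden* if all pixels of $I_l$ are replaced. These events are independent, with probabilities at least $p^{CL}$. Given the data and the set of replaced pixels, the hidden bits are still independent and uniform. So, in either norm, the error on each hidden $I_l$ is at least half the norm of $v_l$ with conditional probability at least $1/2$, independently over $l$.

For the first claim take $L=c\log n$, with $c$ so small that $p^{CL}\ge n^{-1/2}$. The number of hidden indexes then tends to infinity in probability. For the second take $L=1$. With probability tending to one, at least $cn$ hidden indexes then each contribute an error of at least $cn^{1-s}$. In both cases the supremum over scenes is at least the average over the bits.

**Proof of Proposition 2:** After a translation, pixel $(i_1,i_2)$ is the square $[i_1,i_1+1]\times[i_2,i_2+1]$. Put $M=10\ell$. Fix a smooth $1$-periodic function $\phi$ with $|\phi|\le1/2$ and $\phi(t)=t$ on $[-1/4,1/4]$. The scene is the indicator of $-n/2<z_2<(n/M)\phi(z_1/n)$, which is in $\mathcal C(s,K)$ for $K$ large. Near the straight part of its upper boundary, $x^*$ coincides with the image

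$$X_{i_1,i_2}=\operatorname{median}\big\{0,\ (i_1+\tfrac12)/M-i_2,\ 1\big\},\qquad (i_1,i_2)\in\mathbb Z^2 .$$

This image is invariant under translation by $(M,1)$. The average of its two translates by $(\pm1,0)$ is $X+\sum_lv_l$. Here $v_l$ equals $1/(4M)$ at $(lM-1,l)$ and $(lM,l)$, equals $-1/(4M)$ at the two pixels just below these, and vanishes elsewhere.

Sum $q(X^w)$ over the centers with $-M/2\le w_1<M/2$ and $|w_2|\le2\ell+2$. By the invariance of $X$, one of the two translations changes this sum by $q(\mathbf 1)-q(\mathbf 0)$, and the other by $q(\mathbf 0)-q(\mathbf 1)$. By convexity, replacing $X$ by $X+\sum_lv_l$ does not increase the sum. These windows meet no $v_l$ other than $v_0$, and they include all windows which meet $v_0$.

The same argument applies to each $v_l$, and no window meets two of them. Therefore

$$\mathcal Q\Big(x^*+\sum_{l\in I}v_l\Big)\le\mathcal Q(x^*)$$

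for every set $I$ of indexes with $(|l|+1)M\le n/4$.

Let $I$ consist of those indexes for which the two upper pixels of $v_l$ are replaced by $1$ and the two lower ones by $0$. Each index belongs to $I$ independently with probability $(p/2)^4$. So $\#I\ge cn/M$ with probability at least $1-e^{-cn/\ell}$. Adding $v_l$ for $l\in I$ lowers the data-fidelity term by $1/M$. Since $\mathcal F_y$ is $(1+\Lambda)$-Lipschitz,

$$(1+\Lambda)\|\hat x-x^*\|_1\ge\mathcal F_y(x^*)-\mathcal F_y(\hat x)\ge\frac{\#I}{M},$$

which gives the result.

## Notes

1. The $\mathcal C^s$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of those of the highest order.
2. The convex hull of $\mathcal D$ is compact by Carathéodory's theorem. So $\|\cdot\|_{\mathcal D}$ is a seminorm on $\mathcal P+\operatorname{span}\mathcal D$ whose defining minimum is attained. The minimum in (4) is attained because $\varphi$ is coercive.

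## References

1. B. Bernstein and C. Fernandez-Granda, "Deconvolution of point sources: A sampling theorem and robustness guarantees," arXiv:1707.00808, 2017.
2. M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, Vol. 20, pp. 1411–1421, 2004.
3. E.J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *Journal of Fourier Analysis and Applications*, Vol. 19, pp. 1229–1254, 2013.
4. R.H. Chan, C.-W. Ho, and M. Nikolova, "Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization," *IEEE Transactions on Image Processing*, Vol. 14, pp. 1479–1485, 2005.
5. T.F. Chan and S. Esedoḡlu, "Aspects of total variation regularized $L^1$ function approximation," *SIAM Journal on Applied Mathematics*, Vol. 65, pp. 1817–1837, 2005.
6. V. Chandrasekaran, B. Recht, P.A. Parrilo, and A.S. Willsky, "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, Vol. 12, pp. 805–849, 2012.
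7. V. Chandrasekaran, M.B. Wakin, D. Baron, and R.G. Baraniuk, "Representation and compression of multidimensional piecewise functions using surflets," *IEEE Transactions on Information Theory*, Vol. 55, pp. 374–400, 2009.
8. A. Cohen, M. Dolbeault, O. Mula, and A. Somacal, "Nonlinear approximation spaces for inverse problems," arXiv:2209.09314, 2022.
9. A. Cohen, O. Mula, and A. Somacal, "High order recovery of geometric interfaces from cell-average data," arXiv:2402.00946, 2024.
10. D.L. Donoho, "Wedgelets: Nearly minimax estimation of edges," *Annals of Statistics*, Vol. 27, pp. 859–897, 1999.
11. V. Duval, J.-F. Aujol, and Y. Gousseau, "The TVL1 model: A geometric point of view," *Multiscale Modeling and Simulation*, Vol. 8, pp. 154–189, 2009.
12. M. Elad and M. Aharon, "Image denoising via sparse and redundant representations over learned dictionaries," *IEEE Transactions on Image Processing*, Vol. 15, pp. 3736–3745, 2006.
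13. H. Federer, "Curvature measures," *Transactions of the American Mathematical Society*, Vol. 93, pp. 418–491, 1959.
14. M. Hillebrand and C.H. Müller, "Outlier robust corner-preserving methods for reconstructing noisy images," *Annals of Statistics*, Vol. 35, pp. 132–165, 2007.
15. T. Hohage and F. Werner, "Convergence rates for inverse problems with impulsive noise," *SIAM Journal on Numerical Analysis*, Vol. 52, pp. 1203–1221, 2014.
16. D. Kane, S. Karmalkar, and E. Price, "Robust polynomial regression up to the information theoretic limit," in *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017.
17. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag: Berlin, 1991.
18. N.H. Nguyen and T.D. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$ minimization," *IEEE Transactions on Information Theory*, Vol. 59, pp. 2017–2035, 2013.
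19. M. Nikolova, "A variational approach to remove outliers and impulse noise," *Journal of Mathematical Imaging and Vision*, Vol. 20, pp. 99–120, 2004.
20. D. Verbin and T. Zickler, "Field of junctions: Extracting boundary structure at low SNR," in *Proc. IEEE/CVF International Conference on Computer Vision*, 2021.
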